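# Automatic Differentiation of Momentum Methods at Degenerate Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehmood and Ochs showed that the derivatives of the Heavy-ball iterates with respect to a parameter inherit the accelerated rate of the iterates, provided that the Hessian at the minimizer is positive definite. We show that rates, and acceleration, are also inherited when this Hessian is singular. Suppose that a smooth convex objective grows like an $m$-th power in its degenerate directions. Then, for almost every parameter, the derivatives of every order converge like $k^{-1/(m-2)+o(1)}$ for the Heavy-ball method and like $k^{-2/(m-2)+o(1)}$ with Nesterov's momentum. Both rates come from a transfer theorem that requires neither convexity, nor uniqueness of the minimizer, nor analyticity. Examples show that the transferred exponent cannot be improved and that an exceptional set of parameters is unavoidable.

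## 1 Introduction

Let $\mathcal U\subset\mathbb R^P$ be open and let $f\in C^\infty(\mathbb R^N\times\mathcal U)$. An iterative method for

$$\min_{x\in\mathbb R^N} f(x,u)\tag{$\mathcal P$}$$

produces smooth maps $u\mapsto x_k(u)$ that approximate a solution $x^*(u)$. In bilevel optimization and hyperparameter learning, $Dx_k(u)$ is computed by automatic differentiation (AD) and used in place of $Dx^*(u)$. Does a faster method give a better derivative?

Mehmood and Ochs [16] answered this for convex $f(\cdot,u)$ with a unique minimizer at which the Hessian is positive definite. If $q<1$ is the local linear rate of the Heavy-ball method, they bound the derivative error by $O(k(q+\gamma)^k)$ for every $\gamma>0$.

When the Hessian is singular, $q=1$ and this bound says nothing. The iterates typically converge sublinearly, and the implicit function theorem no longer provides $Dx^*$. This happens in $\ell^p$ regression with $p>2$ and zero residual, and in overparametrized matrix factorization [9]. We prove the following results for this situation.

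- If the iterates converge like $k^{-\rho}$, with $\rho$ at least a threshold set by the flatness of the limit, then for almost every $u$ their derivatives of all orders converge like $k^{-\rho+\gamma}$ (Theorem 3).
- For the Heavy-ball method the hypothesis on the iterates follows from a Łojasiewicz inequality. Every local minimizer with Łojasiewicz exponent $3/4$ is covered, with no assumption on the set of minimizers (Corollary 5).
- For convex problems with a minimizer of exact order $m$, Nesterov's momentum doubles the exponent of every derivative sequence (Theorem 7).

Compared with [16], we need more smoothness and lose a null set of parameters. The second loss is necessary. At nondegenerate minimizers the linear rate of [16] remains the appropriate statement.

### 1.1 Related Work

Gilbert [10] proved convergence of differentiated fixed-point iterations whose Jacobian has spectral radius below one. Later work gives non-asymptotic bounds [12, 15, 19] and treats nonsmooth maps [7], time-varying updates [17] and general inertial methods [11]. These results rely on strong convexity or on a contraction property at the solution.

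Two papers that go beyond this setting are closest to ours. Arbel and Mairal [4] differentiate the limit of the gradient flow of a parametric Morse–Bott function. There the Hessian degenerates only along the manifold of minimizers, and convergence is still exponential. Ablin, Peyré and Moreau [1] discuss least $p$-th norm problems when estimating the gradient of the optimal value. We know of no published theorem that transfers an accelerated sublinear rate to the derivative sequence at a degenerate minimizer.

Much more is known about the iterates. Rates under a Łojasiewicz inequality are given in [5, 18]. The exponent $2/(m-2)$ and the friction threshold $(m+2)/(m-2)$ are due to Aujol, Dossal and Rondepierre [6], and to [3] in discrete time, under a flatness condition that excludes directions of quadratic growth. Lemmas 4 and 6 adapt these arguments.

Our main proof borrows three further ideas. Reducing to the kernel of the Hessian and rescaling is classical in the study of slow convergence [2]. The Lyapunov function in Lemma 2 is that of Haraux and Jendoubi [13]. Controlling one high derivative on shrinking balls and interpolating the others is Yomdin's method [22]; see [8] for its use in almost-everywhere statements.

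## 2 Problem Setting

Fix $x_{-1}=x_0\in\mathbb R^N$ and $\alpha>0$. With $d_k=x_k-x_{k-1}$ and $g_k=\nabla_xf(x_k,u)$, we study

$$d_{k+1}=\beta_kd_k-\alpha\tilde g_k,\qquad \tilde g_k=g_k+\eta_k(g_k-g_{k-1}),\tag{1}$$

for two choices of coefficients. Each comes with two constants, $\nu$ and $\bar\lambda$.

| Method | $\beta_k$ | $\eta_k$ | $\nu$ | $\bar\lambda$ |
|---|---|---|---|---|
| (HB) | $\beta\in[0,1)$ | $0$ | $1$ | $2(1+\beta)$ |
| (NAG) | $k/(k+r)$ | $\beta_k$ | $2$ | $4/3$ |

(HB) is the Heavy-ball method, and gradient descent is the case $\beta=0$. (NAG) is Nesterov's method [21], written as a Heavy-ball method with a gradient correction [20]. Forward and reverse mode AD compute the same derivatives $D^jx_k(u)$, so we do not distinguish between them.

Let $\bar x$ be a critical point of $f(\cdot,u)$ with Hessian $H$. Write $x=\bar x+(a,y)$ with $a\in\operatorname{ran}H$ and $y\in\ker H$. The equation $\nabla_af=0$ has a smooth local solution $a=\phi(y)$. The *reduced function* is

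$$F(y)=f(\bar x+(\phi(y),y),u)-f(\bar x,u).$$

We call $\bar x$ **$m$-flat** if $F(y)=O(\|y\|^m)$. A minimizer has **exact order $m$**, for even $m\ge4$, if $c\|y\|^m\le F(y)\le C\|y\|^m$ near $0$. Throughout, $c$ and $C$ denote positive constants.

**Example 1.** Every critical point is $3$-flat. Every local minimizer is $4$-flat, because $F\ge0$. Hence every minimizer with $f(x,u)-f(\bar x,u)\ge c\|x-\bar x\|^4$ near $\bar x$ has exact order $4$. The minimizer of $\|A_1(x-\bar x)\|_2^2+\|A_2(x-\bar x)\|_m^m$ has exact order $m$ if $\ker A_1\cap\ker A_2=\{0\}$.

Fix a measurable set $\mathcal S\subset\mathcal U$ and an integer $m\ge3$. For (NAG) we always assume

$$r>\frac{m+2}{m-2}.$$

When $m\ge4$, every $r>3$ qualifies.

**Assumption B1.** For each $u\in\mathcal S$ the iterates converge to a point $x^*(u)$, and the eigenvalues of $\alpha\nabla_x^2f(x^*(u),u)$ lie in $[0,\bar\lambda)$.

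By (1), this limit is a critical point.

**Assumption B2.** For each $u\in\mathcal S$ the point $x^*(u)$ is $m$-flat.

Convergence is assumed in B1 because (HB) with large steps can fail to converge even for strongly convex functions [14]. Constants in $O(\cdot)$ may depend on $u$ unless we say otherwise.

## 3 From the Iterates to their Derivatives

This section concerns iterates that satisfy

$$\|x_k(u)-x^*(u)\|=O(k^{-\rho})\quad\text{for all }u\in\mathcal S,\qquad\text{where }\rho\ge\frac{\nu}{m-2}.\tag{2}$$

We first describe the original sequence.

**Lemma 2.** *Under B1, B2 and (2), for every $u\in\mathcal S$ we have $\|d_k\|=O(k^{-\rho-1})$ and $\|g_k\|=O(k^{-\rho-\nu})$. If $\rho=\nu/(m-2)$, then $v_k:=k^{\rho+1}d_k$ converges.*

See Appendix A.2. Our main result follows.

**Theorem 3.** *Assume B1, B2 and (2). For almost every $u\in\mathcal S$ and every $j\ge1$, the sequence $D^jx_k(u)$ has a limit $X_j(u)$, and*

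$$\|D^jx_k(u)-X_j(u)\|=O(k^{-\rho+\gamma})\qquad\text{for every }\gamma>0.\tag{3}$$

*Moreover, there is a set $E\subset\mathcal S$ of Lebesgue density one at $u$ such that, for every $J$,*

$$x^*(u+h)=x^*(u)+\sum_{j=1}^J\frac{X_j(u)[h,\dots,h]}{j!}+o(\|h\|^J)\qquad(h\to0,\ u+h\in E).\tag{4}$$

See Appendix A.3. By (4), $X_j(u)$ is the $j$-th approximate derivative of $x^*$. In particular, it equals $D^jx^*(u)$ whenever $x^*$ is $j$ times differentiable at $u$.

**Remark.** By Example 1, B2 is automatic for local minimizers with $m=4$. Thus, for any smooth $f$ and under B1, convergence to local minimizers at rate $k^{-\rho}$ passes to all derivatives if $\rho\ge1/2$ for (HB), or if $\rho\ge1$ for (NAG) with $r>3$.

## 4 AD of the Heavy-ball Method

For (HB), hypothesis (2) can be verified on the whole range of locally stable step sizes.

**Lemma 4.** *Assume B1 for (HB), let $u\in\mathcal S$, and suppose that near $x^*(u)$*

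$$|f(x,u)-f(x^*(u),u)|^{1-1/m}\le C\|\nabla_xf(x,u)\|.\tag{5}$$

*Then $\|x_k(u)-x^*(u)\|=O(k^{-1/(m-2)})$.*

See Appendix A.4. Theorem 3 now applies directly.

**Corollary 5.** *If B1, B2 and (5) hold on $\mathcal S$ for (HB), then (3) and (4) hold almost everywhere on $\mathcal S$ with $\rho=1/(m-2)$.*

Here $f$ may be nonconvex and its minimizers need not be isolated. The derivatives converge to those of the solution that the algorithm selects.

## 5 AD of the Accelerated Method

We return to convex problems with a unique minimizer, as in [16], and replace positive definiteness by exact order $m$.

**Assumption B3.** For every $u\in\mathcal U$, the function $f(\cdot,u)$ is convex, has an $L$-Lipschitz gradient and has a unique minimizer $x^*(u)$. For $u\in\mathcal S$, this minimizer has exact order $m$.

**Lemma 6.** *Under B3, (NAG) with $\alpha<1/L$ satisfies $\|x_k(u)-x^*(u)\|=O(k^{-2/(m-2)})$ for every $u\in\mathcal S$.*

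See Appendix A.5.

**Theorem 7.** *Assume B3. For almost every $u\in\mathcal S$, the map $x^*$ has expansions (4) of all orders without the restriction $u+h\in E$. In particular, it is differentiable at $u$ with $Dx^*(u)=X_1(u)$. For all $j\ge1$ and $\gamma>0$,*

$$\|D^jx_k(u)-X_j(u)\|=\begin{cases}O\big(k^{-\frac1{m-2}+\gamma}\big)&\text{for (HB) with }\alpha<2(1-\beta)/L,\\[2pt] O\big(k^{-\frac2{m-2}+\gamma}\big)&\text{for (NAG) with }\alpha<1/L.\end{cases}$$

See Appendix A.6. The starting point is arbitrary, although the null set may depend on it and on the method.

## 6 Examples

Let $m\ge4$ be even. Let $\psi$ be a smooth, even, convex function with bounded second derivative and $\psi(t)=t^m/m$ on $[-1,1]$.

**The exponent is sharp and the acceleration is real.** Put $e(u)=(\cos u,\sin u)$, $f(x,u)=\psi(\|x-t_0e(u)\|)$ and $x_0=0$. For either method, $x_k-x^*=-t_ke(u)$, where $t_k$ are the iterates for $\psi$ and do not depend on $u$. Therefore

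$$\|D^jx_k-D^jx^*\|=\|x_k-x^*\|\qquad\text{for all }j,k,u.$$

Now take (HB), put $\Lambda=2\alpha/(1-\beta)$, and let $t_0>0$ be small. We claim that $0\le t_{k-1}-t_k\le\Lambda t_k^{m-1}$. Indeed, this inequality gives
$$0\le t_k-t_{k+1}\le\tfrac{1+\beta}2\Lambda t_k^{m-1}\le\Lambda t_{k+1}^{m-1}.$$
Hence $t_k^{2-m}$ has bounded increments, and $t_k\ge ck^{-1/(m-2)}$. So no constant momentum improves the first exponent in Theorem 7.

**The null set is necessary.** Let $m=4$, $f(x,u)=\psi(x-u)$ and $x_0=0$. At $u=0$ both methods give $x_k=0$ and $Dx_k=0$ for all $k$, whereas $Dx^*=1$.

This function also separates exact AD from the inexact AD of [16], which freezes the second derivatives at the last iterate $x_K$. For gradient descent and small $u\ne0$ we have $(x_K-u)^{-2}\sim2\alpha K$. After $K$ frozen steps, inexact AD returns
$$1-\big(1-3\alpha(x_K-u)^2\big)^K\longrightarrow1-e^{-3/2}\neq1.$$

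**Convergence of the iterates alone is not enough.** For $y>0$ put $p(y)=e^{-1/y}$ and $T(y)=y-p(y)$. Note that $0<p'<1$. Choose $\chi\in C_c^\infty((\frac12,1))$ equal to $1$ on $[0.6,0.9]$, and set

$$h_u(y)=y+\sum_{n\ge n_0}8^{-n}\chi(2^ny)\sin(16^nu).$$

Take $n_0\ge1$ so large that $|h_u'-1|\le\frac14$ and $|h_u''|\le\frac14$. Define $f$, even in $x$ and zero at $x=0$, by

$$\partial_xf(h_u(y),u)=h_u(y)-h_u(T(y))=p(y)\int_0^1h_u'(y-tp(y))\,dt .$$

All derivatives of $h_u(y)$ and of its inverse, including those in $u$, grow at most polynomially as $y\to0$. The factor $p$ therefore makes $f$ smooth.

The $y$-derivative of the middle expression is less than $h_u'(y)$. It is at least $\frac34p'-\frac14p>0$ for $y\le1$, and it equals $p'$ for $y>1$. Thus $f(\cdot,u)$ is strictly convex with a $1$-Lipschitz gradient, and $x^*\equiv0$.

Gradient descent with $\alpha=1$ and $x_0=1$ gives $x_k=h_u(y_k)$, where $y_k=T^k(1)\to0$. Since $y_{k+1}/y_k\to1$, for each large $n$ some $k$ satisfies $Dx_k(u)=2^n\cos(16^nu)$. The sequence $\cos(16^nu)$ cannot tend to $0$, since $\cos(16^{n+1}u)$ would then tend to $1$. Hence $Dx_k(u)$ is unbounded for *every* $u$.

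## 7 Conclusion

Positive definiteness is not needed for derivative sequences to inherit the speed of a momentum method. At minimizers of exact order $m$, all derivatives inherit the polynomial rate for almost every parameter, and Nesterov's momentum doubles its exponent.

Our argument does not cover polynomial rates slower than the threshold in (2). These can occur when different degenerate directions have different orders. It also leaves open the borderline friction $r=(m+2)/(m-2)$.

## A Proofs

### A.1 Preparations

**Splitting.** Fix a parameter in $\mathcal S$ and translate so that it is $0$ and $x^*(0)=0$. Split $x=(a,y)$ according to $H=\nabla_x^2f(0,0)$, and keep this splitting for nearby $u$. Either block may be absent. The implicit function theorem gives $\phi(y,u)$ and a smooth reduced function $F(y,u)$. We write $\nabla F$ for $\nabla_yF$.

The functions $(\nabla_af,y,u)$ are local coordinates, and $\nabla_yf=\nabla F$ where $\nabla_af=0$. Hence

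$$\nabla_yf(x,u)=\nabla F(y,u)+\Theta(x,u)\nabla_af(x,u)\tag{6}$$

with $\Theta$ smooth. Since $H$ is block diagonal, $\Theta(0,0)=0$.

**The nondegenerate block.** Put $G_k=\nabla_af(x_k,u)$ and $\Gamma=D_x\nabla_af$. Expanding $G_{k\pm1}$ around $x_k$ and using (1) gives

$$G_{k+1}=G_k+\beta_k(G_k-G_{k-1})-\alpha H\big(G_k+\eta_k(G_k-G_{k-1})\big)+R_k,\tag{7}$$

$$R_k=-\alpha\big(\Gamma(x_k,u)-\Gamma(0,0)\big)\tilde g_k+\mathcal R(x_k,x_{k+1},u)[d_{k+1},d_{k+1}]+\beta_k\mathcal R(x_k,x_{k-1},u)[d_k,d_k],$$

where $\mathcal R$ is smooth. For $Z_k=(G_k,G_{k-1})$ this reads $Z_{k+1}=T_kZ_k+(R_k,0)$, with convergent matrices $T_k$ that do not depend on $u$.

For a nonzero eigenvalue $\lambda$ of $\alpha H$, the limiting characteristic polynomial is $t^2-(1+\beta-\lambda)t+\beta$ for (HB) and $t^2-2(1-\lambda)t+1-\lambda$ for (NAG). Its roots lie in the open unit disk when $0<\lambda<\bar\lambda$. So, in a suitable norm,

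$$\|T_k\|\le\theta<1\quad\text{for large }k.\tag{8}$$

**Interpolation.** Let $n\ge2$ and $\tau>0$. There are $C,\varepsilon'>0$ such that, for every $\varepsilon'$-dense subset $Y$ of the closed unit ball and every $C^n$ map $\psi$ on that ball,

$$\|\psi\|_{C^{n-1}}\le\tau\sup\|D^n\psi\|+C\sup_Y\|\psi\|.\tag{9}$$

To see this, start from the standard inequality $\|\psi\|_{C^{n-1}}\le\frac\tau2\sup\|D^n\psi\|+C\sup\|\psi\|$. Insert $\sup\|\psi\|\le\sup_Y\|\psi\|+\varepsilon'\sup\|D\psi\|$ and absorb the last term.

### A.2 Proof of Lemma 2

Work at the fixed parameter of A.1. By B2 and (2), $\nabla F(y_k)=O(k^{-\rho(m-1)})=O(k^{-\rho-\nu})$.

**The bounds.** Suppose $d_k=O(k^{-s})$ with $\rho\le s\le\rho+1$. This holds for $s=\rho$. By (6),

$$\|R_k\|\le C\big(k^{-\rho}\|Z_k\|+k^{-2\rho-\nu}+k^{-2s}\big).$$

Then (8) gives $G_k=O(k^{-2\rho-\nu}+k^{-2s})$. Hence $g_k=O(k^{-\tau})$ with $\tau=\min(\rho+\nu,2s)$.

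For (HB), equation (1) yields $d_k=O(k^{-\tau})$. For (NAG) and $1\le\ell\le k$, summing (1) gives

$$x_{k+\ell}-x_k=\Big(\sum_{i=0}^{\ell-1}\beta_k\cdots\beta_{k+i}\Big)d_k+O(\ell^2k^{-\tau}).$$

The sum in parentheses is at least $c\ell$. Taking $\ell=\lfloor k^{(\tau-\rho)/2}\rfloor$ yields $d_k=O(k^{-(\rho+\tau)/2})$.

In both cases we may replace $s$ by $\min(\rho+1,s+\rho/2)$. After finitely many repetitions,

$$d_k=O(k^{-\rho-1}),\qquad g_k=O(k^{-\rho-\nu}),\qquad G_k=O(k^{-2\rho-\nu}).$$

**Rescaling.** Let $\rho=\nu/(m-2)$, $\sigma=\min(\rho,\frac12)$ and $w_k=k^\rho x_k$. Let $Q$ be the degree $m$ Taylor term of $F$, regarded as a function of $x$. The sequences $w_k$ and $v_k$ are bounded, and

$$w_{k+1}-w_k=k^{-1}\big(\rho w_k+v_{k+1}+O(1/k)\big).$$

By (6), each of $g_{k-1},g_k,g_{k+1},\tilde g_k$ equals $k^{-\rho-\nu}(\nabla Q(w_k)+O(k^{-\sigma}))$. We now define a bounded sequence $\xi_k$ and polynomials $\mathcal X$ and $W$ with

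$$\xi_{k+1}=\xi_k+k^{-1}\big(\mathcal X(\xi_k)+O(k^{-\sigma})\big),\qquad\langle\nabla W,\mathcal X\rangle\le-c\big(\|\mathcal X\|^2+\|\nabla W\|^2\big),\tag{10}$$

where the inequality holds on a closed ball containing the sequence.

For (HB), put $\alpha'=\alpha/(1-\beta)$. The vector $\Delta_k=d_k+\alpha'g_k$ satisfies $\Delta_{k+1}=\beta\Delta_k+\alpha'(g_{k+1}-g_k)$. Therefore

$$v_k=-\alpha'\nabla Q(w_k)+O(k^{-\sigma}).$$

Thus (10) holds with $\xi=w$, $W=\alpha'Q-\frac\rho2\|w\|^2$ and $\mathcal X=-\nabla W$.

For (NAG), equation (1) gives

$$v_{k+1}-v_k=k^{-1}\big((\rho+1-r)v_k-\alpha\nabla Q(w_k)+O(k^{-\sigma})\big).$$

Put $\zeta=\rho w+v$ and $\xi=(w,\zeta)$. Then $\mathcal X=(\zeta,-b\zeta-\nabla V(w))$, where

$$b=r-1-2\rho>0,\qquad V=\alpha Q-\tfrac12\rho(r-1-\rho)\|w\|^2 .$$

Take $W=\frac12\|\zeta\|^2+V+\epsilon\langle\zeta,\nabla V\rangle$. For small $\epsilon>0$,

$$\langle\nabla W,\mathcal X\rangle=-b\|\zeta\|^2+\epsilon\big(\nabla^2V[\zeta,\zeta]-b\langle\zeta,\nabla V\rangle-\|\nabla V\|^2\big)\le-c(\|\zeta\|^2+\|\nabla V\|^2).$$

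Since $\|\mathcal X\|+\|\nabla W\|\le C(\|\zeta\|+\|\nabla V\|)$, we obtain (10).

**Convergence.** Put $b_k=\|\mathcal X(\xi_k)\|+\|\nabla W(\xi_k)\|+k^{-\sigma}$ and $U_k=W(\xi_k)+C'k^{-2\sigma}$. For large $C'$ and $k$, Taylor's formula, Young's inequality and (10) give $U_k-U_{k+1}\ge cb_k^2/k$. Let $U_\infty=\lim U_k$.

The Łojasiewicz gradient inequality for the polynomial $W$, together with compactness, gives $\vartheta\in[\frac12,1)$ such that $|W-U_\infty|^\vartheta\le C\|\nabla W\|$ at all points of the ball where $|W-U_\infty|$ is small. Hence $(U_k-U_\infty)^\vartheta\le Cb_k$. By concavity,

$$(U_k-U_\infty)^{1-\vartheta}-(U_{k+1}-U_\infty)^{1-\vartheta}\ge cb_k/k .$$

So $\sum b_k/k<\infty$, and $\xi_k$ converges by (10). Therefore $v_k$ converges. ∎

### A.3 Proof of Theorem 3

We may assume that $v_k$ converges on $\mathcal S$. For $\rho=\nu/(m-2)$ this is Lemma 2. Otherwise we replace $\rho$ by a slightly smaller exponent, for which $v_k\to0$, and let that exponent increase to $\rho$ along a sequence.

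**Choice of the point.** By Egorov's theorem, $\mathcal S$ is, up to a null set, a countable union of compact sets $E$ on each of which:

- the rank of $\nabla_x^2f(x^*(u),u)$ is constant;
- $\|x_k-x^*\|\le C_0k^{-\rho}$ and $\|g_k\|\le C_0k^{-\rho-\nu}$ for all $k\ge1$, with one constant $C_0$;
- $v_k$ converges uniformly to some $v_\infty$.

In particular, $x^*$ and $v_\infty$ are continuous on $E$. It suffices to treat a density point of $E$ that belongs to $E$. We normalize it as in A.1.

Let $u\in E$ be near $0$. By B2 there is a manifold through $x^*(u)$, tangent to the kernel of the Hessian there, on which $\nabla_xf=O(\|x-x^*(u)\|^{m-1})$. This kernel has the dimension of the $y$-space. It meets the $a$-space only in $0$, because $\nabla_a^2f$ is invertible. So the manifold is locally a graph over $y$, and (6) shows that $\nabla F(\cdot,u)$ vanishes to order at least $m-1$ at $y^*(u)$. Taylor's formula gives, uniformly in such $u$,

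$$\|\partial_y^\mu\nabla F(y,u)\|\le C\|y-y^*(u)\|^{m-1-|\mu|}\qquad(|\mu|\le m-2).\tag{11}$$

Consequently there is $L_0$ such that, for large $k$ and $u\in E$ near $0$,

$$\|\nabla^2F(y_k(u),u)\|\le L_0k^{-\nu}.\tag{12}$$

**Norms and constants.** Fix $\gamma\in(0,\rho)$ with $\rho/\gamma\notin\mathbb N$, and put $J=\lfloor\rho/\gamma\rfloor$. Let $A=3\alpha/(1-\beta)$ for (HB) and $A=3\alpha$ for (NAG). Choose $n\ge J+2$ such that

$$\omega:=n\gamma-\rho\ge\max\{2,\ 8A(L_0+1)\}.$$

For $\varepsilon\in(0,1]$, let $B_k$ be the closed ball of radius $\delta_k=\varepsilon k^{-\gamma}$ around $0$. Define

$$[\psi]_{j,k}=\delta_k^j\sup_{B_k}\|D^j\psi\|,\qquad\|\psi\|_{j,k}=\max_{0\le i\le j}[\psi]_{i,k}.$$

Thus $\|\psi\|_{j,k}$ is the $C^j$ norm of $h\mapsto\psi(\delta_kh)$ on the unit ball. We shall prove that

$$[g_k]_{n,k}\le Mk^{-\rho-\nu}\qquad\text{for all }k\ge1.\tag{13}$$

The constant $M$ is specified in Step 3. After $M$ we choose a large integer $K$, and then a small $\varepsilon$. Below, $o(1)$ denotes a quantity that these last two choices make as small as we wish, uniformly in the running indices.

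For $i\ge K-1$, the set $(E\cap B_i)/\delta_i$ is $o(1)$-dense in the unit ball, so (9) applies to it.

For small $\varepsilon$, (13) holds for $k\le K$, and $\varepsilon^n\|D^ng_0\|\le M$ on $B_1$. Let $k>K$, and assume (13) for all smaller indices.

**Step 1: the top derivative of the iterates.** Solving (1) gives

$$d_i=-\alpha\sum_{l=0}^{i-1}\beta_{l+1}\cdots\beta_{i-1}\tilde g_l.$$

The weights sum to at most $1/(1-\beta)$ for (HB), and to at most $i$ for (NAG). For $l<i\le k$ we have $\varepsilon^n\|D^n\tilde g_l\|\le3Mi^{\omega-\nu}$ on $B_i$. Therefore

$$\varepsilon^n\|D^nd_i\|\le AMi^{\omega-1}\quad\text{on }B_i,\qquad\text{that is,}\qquad[v_i]_{n,i}\le AM .$$

Since $\sum_{l\le i}l^{\omega-1}\le2i^\omega/\omega$ for $i\ge\omega$, it follows that

$$[x_i]_{n,i}\le\frac{2AM}{\omega}\,i^{-\rho}\qquad(K-1\le i\le k).\tag{14}$$

**Step 2: the lower derivatives.** For $K-1\le i\le k$, the function $v_i-v_\infty(0)$ is $o(1)$ on $E\cap B_i$. By Step 1 and (9) with arbitrarily small $\tau$, we get $\|v_i-v_\infty(0)\|_{n-1,i}=o(1)$. Hence

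$$\varepsilon^j\|D^jd_i\|\le o(1)\,i^{j\gamma-\rho-1}\quad\text{on }B_i\qquad(1\le j<n,\ 1\le i\le k).\tag{15}$$

For $i<K-1$, this holds by the choice of $\varepsilon$. Summing (15) gives

$$\varepsilon^j\sup_{B_i}\|D^jx_i\|=o(1)\quad(1\le j\le J),\qquad[x_i]_{j,i}\le o(1)\,i^{-\rho}\quad(J<j<n).$$

Let $\pi$ be the Taylor polynomial of $x_k$ at $0$ of degree $J$. The derivatives at $0$ of $h\mapsto\pi(\varepsilon h)$ have norm at most $1$, and Taylor's formula gives

$$\|x_k-\pi\|_{n-1,k}\le k^{-\rho}.\tag{16}$$

We also record that, for $K-1\le i\le k$ and with $C_M$ depending on $M$,

$$\|x_i\|_{n,i}=o(1),\qquad\|d_i\|_{n,i}\le C_Mi^{-\rho-1},\qquad\|g_i\|_{n,i}\le C_Mi^{-\rho-\nu}\ \ (i<k).\tag{17}$$

The last bound follows from (9), (13) and the bound on $E$. The first ensures that these iterates remain in the neighborhood of A.1.

**Step 3: the reduced gradient.** In this step, $C$, $C_l$, $C_1$ and $C_2$ are independent of $M,K,\varepsilon$ and $k$. Let $\pi_y$ be the $y$-component of $\pi$, and put

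$$c_\mu(u)=\partial_y^\mu\nabla F(\pi_y(u),u)\qquad(|\mu|\le m-2).$$

On $E\cap B_k$ we have $\|\pi-x^*\|\le(C_0+1)k^{-\rho}$. So (11) gives $\|c_\mu\|\le Ck^{-\rho(m-1-|\mu|)}$ there.

The bound on the coefficients of $\pi(\varepsilon\,\cdot)$ gives $[c_\mu]_{l,k}\le C_lk^{-l\gamma}$ for every $l$. Choose $l>n$ with $l\gamma\ge\rho(m-1)$. Applying (9) at order $l$ yields

$$\|c_\mu\|_{n,k}\le Ck^{-\rho(m-1-|\mu|)}.$$

Now consider, for $\|w\|,\|h\|\le1$,

$$\Phi(w,h)=k^{\rho+\nu}\,\nabla F\big(\pi_y(\delta_kh)+k^{-\rho}w,\ \delta_kh\big).$$

Expand it in $w$ up to degree $m-2$, with integral remainder. The bounds on $c_\mu$ and the inequality $\rho(m-1)\ge\rho+\nu$ show that $\|\Phi\|_{C^n}\le C_1$.

Put $w(h)=k^\rho(y_k-\pi_y)(\delta_kh)$. By (16) and (14), $\|w\|_{C^{n-1}}\le1$ and $\|D^nw\|\le2AM/\omega$. In the chain rule for the $n$-th derivative of $\Phi(w(h),h)$, only one term contains $D^nw$. Thus

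$$\|D_h^n[\Phi(w(h),h)]\|\le\|\partial_w\Phi(w(h),h)\|\,\frac{2AM}\omega+C_2 .$$

By (12), $\|\partial_w\Phi(w(h),h)\|\le L_0$ when $\delta_kh\in E$. These $h$ are $o(1)$-dense, and the function is uniformly Lipschitz in $h$. So it is at most $L_0+1$ on the whole ball.

We now set $M=4C_2$. By the choice of $\omega$,

$$[\nabla F(y_k(\cdot),\cdot)]_{n,k}\le\tfrac M2k^{-\rho-\nu}.\tag{18}$$

**Step 4: the nondegenerate block.** By (17), both $\Gamma(x_i,u)-\Gamma(0,0)$ and $\Theta(x_i,u)$ are $o(1)$ in $\|\cdot\|_{n,i}$. Since $2\rho+2>\rho+\nu$, the product rule gives

$$\|R_i\|_{n,i+1}\le o(1)\,(i+1)^{-\rho-\nu}\qquad(K\le i<k).$$

Differentiate (7) $n$ times and use (8). On $B_k$ we obtain

$$\varepsilon^n\|D^nG_k\|\le C\varepsilon^n\|D^nZ_K\|+o(1)\sum_{i=K}^{k-1}\theta^{k-1-i}(i+1)^{\omega-\nu}\le o(1)\,k^{\omega-\nu}.$$

That is, $[G_k]_{n,k}\le o(1)k^{-\rho-\nu}$. By (9) and the bound on $E$, we have $\|G_k\|_{n,k}\le Ck^{-\rho-\nu}$. Hence also $[\Theta G_k]_{n,k}\le o(1)k^{-\rho-\nu}$.

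By (6), $g_k=(G_k,\nabla F+\Theta G_k)$. Together with (18), this gives $[g_k]_{n,k}\le(\frac M2+o(1))k^{-\rho-\nu}$. The induction is complete, so all the estimates above hold for every $k>K$.

**Step 5: conclusion.** For $j\le J$, the right side of (15) is summable. Therefore $D^jx_k(0)$ converges to some $X_j$, with error $O(k^{j\gamma-\rho})$. The density point does not depend on $\gamma$, and $\gamma$ can be arbitrarily small. This proves (3) for every $j$.

Let $\pi_\infty(u)=\sum_{j=1}^JX_j[u,\dots,u]/j!$. The error bounds just obtained give $\|\pi-\pi_\infty\|\le Ck^{-\rho}$ on $B_k$. With (16) and (17),

$$\|x_k(u)-\pi_\infty(u)\|\le Ck^{-\rho},\qquad\|g_k(u)\|\le Ck^{-\rho-\nu}\qquad\text{for all }u\in B_k.\tag{19}$$

For small $u\in E\setminus\{0\}$, take the largest $k$ with $u\in B_k$. Then

$$\|x^*(u)-\pi_\infty(u)\|\le Ck^{-\rho}\le C'\|u\|^{\rho/\gamma}=o(\|u\|^J).$$

Since $J$ can be arbitrarily large, (4) follows. ∎

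### A.4 Proof of Lemma 4

Put $f_k=f(x_k,u)-f(x^*,u)$, $s_k=d_{k+1}+d_k$ and $\tau_k=\|s_k\|+\|s_{k-1}\|$. Subtracting consecutive instances of (1) gives

$$s_k+\beta s_{k-1}=\big(2(1+\beta)I-\alpha H+o(1)\big)d_k .$$

By B1 and (1), $\|d_k\|+\|d_{k+1}\|+\|g_k\|\le C\tau_k$ for large $k$. Equation (1) and Taylor's formula also give

$$-\alpha\langle g_k,s_k\rangle=\tfrac{1+\beta}2\big(\|d_{k+1}\|^2-\|d_k\|^2\big)+\tfrac{1-\beta}2\|s_k\|^2,$$

$$f_{k+1}-f_{k-1}=\langle g_k,s_k\rangle+\tfrac12\langle Hd_{k+1},d_{k+1}\rangle-\tfrac12\langle Hd_k,d_k\rangle+o(\tau_k^2).$$

Hence the energy

$$\mathcal E_k=\alpha(f_k+f_{k-1})+\tfrac12\langle((1+\beta)I-\alpha H)d_k,d_k\rangle+\tfrac{1-\beta}4\|s_{k-1}\|^2$$

satisfies $\mathcal E_k-\mathcal E_{k+1}\ge c\tau_k^2$ for large $k$. It tends to $0$, so it is eventually nonnegative. By (5), $\mathcal E_k\le C(|f_k|+\tau_k^2)\le C\tau_k^{m/(m-1)}$. Therefore

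$$\mathcal E_k-\mathcal E_{k+1}\ge c\,\mathcal E_k^{2-2/m},\qquad\mathcal E_k^{1/m}-\mathcal E_{k+1}^{1/m}\ge c\tau_k .$$

The first inequality gives $\mathcal E_k=O(k^{-m/(m-2)})$. The second gives $\|x_k-x^*\|\le C\sum_{i\ge k}\tau_i\le C\mathcal E_k^{1/m}$. ∎

### A.5 Proof of Lemma 6

Fix $u$, and normalize $x^*=0$ and $f(0)=0$. Put $\rho=2/(m-2)$.

**Two inequalities for $f$.** Write $s=a-\phi(y)$ and $f=F(y)+\Sigma(s,y)$. Near $0$ we have $\Sigma\asymp\|s\|^2$, $\partial_y\Sigma=O(\|s\|^2)$ and $\|\partial_s\Sigma\|=\|\nabla_af\|\asymp\|s\|$. Together with uniqueness of the minimizer, this gives

$$f(x)\ge c\|x\|^m\quad\text{on bounded sets.}\tag{20}$$

Convexity at the midpoint of $0$ and $(\phi(y),y)$ gives

$$c\|\phi(y)/2-\phi(y/2)\|^2\le F(y)/2\le C\|y\|^m.$$

Since $\phi(0)=0$ and $D\phi(0)=0$, all Taylor terms of $\phi$ of degree below $m/2$ vanish. Thus $a-D\phi(y)y=s+O(\|y\|^{m/2})$, and

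$$\langle\nabla f(x),x\rangle=mF(y)+O\big(\|y\|^{m+1}+\|s\|\|y\|^{m/2}+\|s\|^2\big).$$

By Young's inequality, for each $\mu\in[1,m)$ there is $C$ such that, near $0$,

$$\langle\nabla f(x),x\rangle\ge\mu f(x)-C\|\nabla f(x)\|^2.\tag{21}$$

For $\mu=1$ this holds everywhere, by convexity.

**The Lyapunov function.** Put $z_{k+1}=x_k-\alpha g_k$ and $b_k=z_k-z_{k-1}$. For $k\ge1$, equation (1) becomes

$$x_k=z_k+\beta_{k-1}b_k,\qquad b_{k+1}=\beta_{k-1}b_k-\alpha g_k.$$

Let $\mathcal E_k=\alpha f(z_k)+\frac12\|b_k\|^2$. The descent lemma and convexity give $f(z_{k+1})\le f(x_k)$ and

$$\mathcal E_{k+1}-\mathcal E_k\le-\tfrac12(1-\beta_{k-1}^2)\|b_k\|^2-\tfrac{\alpha^2}2(1-\alpha L)\|g_k\|^2.$$

The sublevel sets of $f$ are bounded, so the iterates are bounded. Also, for each $\epsilon>0$ and large $k$,

$$\mathcal E_{k+1}-\mathcal E_k\le-\frac{r-\epsilon}k\|b_{k+1}\|^2-c\|g_k\|^2 .$$

Suppose (21) holds at $x_k$ for large $k$, and put $I_k=\langle b_k,z_k\rangle$. Using $z_k=x_k-b_{k+1}-\alpha g_k$, we get

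$$I_{k+1}-\beta_{k-1}I_k=\|b_{k+1}\|^2-\alpha\langle g_k,z_k\rangle\le(1+\epsilon)\|b_{k+1}\|^2-\mu\alpha f(z_{k+1})+C_\epsilon\|g_k\|^2 .$$

By (20) and Young's inequality,

$$|I_k|/k\le Ck^{-1}\mathcal E_k^{1/2+1/m}\le\epsilon\mathcal E_k+C_\epsilon k^{-m\rho}.\tag{22}$$

Set $\lambda=2r/(\mu+2)$, $\kappa=\lambda\mu=2(r-\lambda)$ and $\mathcal L_k=\mathcal E_k+\lambda I_k/k$. For large $k$, the term $C_\epsilon\|g_k\|^2/k$ is absorbed by $c\|g_k\|^2$. After renaming $\epsilon$,

$$\mathcal L_{k+1}-\mathcal L_k\le-\frac{\kappa-\epsilon}k\mathcal E_{k+1}+\frac{C|I_k|}{k^2}.$$

With (22), this gives, for each $\epsilon>0$ and large $k$,

$$\Big(1+\frac{\kappa-\epsilon}k\Big)\mathcal L_{k+1}\le\Big(1+\frac\epsilon k\Big)\mathcal L_k+C_\epsilon k^{-1-m\rho}.$$

By induction, $\mathcal L_k\le Ck^{-t}$ whenever $0<t<\kappa$ and $t\le m\rho$. By (22), $\mathcal E_k=O(k^{-t})$ as well.

Taking $\mu=1$ shows that $x_k\to0$. We may then take $\mu$ close to $m$. Since $r>(m+2)/(m-2)$, we have $2rm/(m+2)>m\rho$, so $t=m\rho$ is allowed. Finally, (20) gives $\|x_k\|\le\|z_k\|+\|b_k\|=O(k^{-\rho})$. ∎

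### A.6 Proof of Theorem 7

For (NAG), Lemma 6 gives B1, B2 and (2) with $\rho=2/(m-2)$.

For (HB), the descent lemma shows that $\alpha f(x_k,u)+\frac\beta2\|d_k\|^2$ decreases at each step by at least $(1-\beta-\alpha L/2)\|d_{k+1}\|^2$. So the iterates are bounded and $g_k\to0$, which gives $x_k\to x^*$. Convexity and (20) imply (5). Lemma 4 then gives (2) with $\rho=1/(m-2)$.

Theorem 3 therefore applies to both methods. It remains to remove the restriction to $E$ in (4).

Normalize as in A.3. By (20) and compactness,

$$\sum_{j=2}^m|\partial_e^jf(x,u)|\ge c$$

for all unit vectors $e\in\mathbb R^N$ and all $(x,u)$ near $(0,0)$. Expand the nonnegative function $t\mapsto\partial_e^2f(x+te,u)$ up to degree $m-2$. Equivalence of norms on polynomials of this degree gives

$$\int_0^\ell\partial_e^2f(x+te,u)\,dt\ge c\ell^{m-1}-C\ell^m\qquad(0<\ell\le1).$$

The map $x^*$ is continuous, by convexity and uniqueness. Applying the last bound to the segment from $x^*(u)$ to $x$ yields

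$$\|x-x^*(u)\|^{m-1}\le C\|\nabla_xf(x,u)\|$$

for all $(x,u)$ near $(0,0)$. Since $\rho+\nu=(m-1)\rho$, estimate (19) now gives $\|x^*(u)-\pi_\infty(u)\|\le Ck^{-\rho}$ on the whole of $B_k$ for large $k$. The end of Step 5 then applies to every small $u$. ∎
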